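# Exact Edge-Wise Rates for Causal Lag Inference in Confounded Time Series via Bipartite Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Intervals for the edges of a causal lag graph are often computed from an autoregression with more lags than needed, after adjusting for an unknown function of $q$ lags of $d$ confounders. We determine how short such intervals can be, edge by edge, when that function has Sobolev smoothness $s$ and the confounders form a Markov chain with smooth transitions. Each edge has an index $\kappa\in\{1,\dots,q\}$, and its optimal honest interval has length of exact order $\max\{T^{-1/2},T^{-4s/(4s+d(q-\kappa))}\}$. One procedure attains these lengths for all edges without knowing the graph. For generic coefficients, $\kappa$ is given by a bipartite matching in the time-unrolled graph. If the last lag matrix is invertible, every edge admits root-$T$ inference for every $s>0$, without the product rate of double machine learning. A single spare lag can instead force a polynomially slower rate on every method. Away from finitely many values of $s$, we also find the optimal asymptotic variance when all edges have the root-$T$ rate.

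## 1 Introduction

Tan et al. (2026) discover lagged causal edges with a partially linear VARX, in which past outcomes act linearly and past confounders act through an unknown function. Their edge tests come from a double machine learning (DML) fit with a generous maximal lag. The tests are valid under nuisance conditions that the authors assume and do not verify. In a parametric autoregression, spare lags cost only a constant factor in variance. We ask what they cost here, and which edges bear the cost.

A scalar example shows the difficulty. Let $Y_t=aY_{t-1}+\varepsilon_t$ with unit noise variance, and fit two lags of both $Y$ and a confounder $W$. For every $\eta>0$, the same data satisfy
$$Y_t=(a+\eta)Y_{t-1}-a\eta Y_{t-2}+\varepsilon_t-\eta\varepsilon_{t-1}.$$
The model excludes the moving-average error in this equation. But it allows the confounder effect $\sqrt\eta\{\xi(W_{t-1})-\xi(W_{t-2})\}$, which has nearly the same lag-one autocovariance when $\xi$ oscillates quickly with unit variance. For $W_t\in[0,1]^8$ and a nuisance with one derivative, no honest interval for $a$ can shrink faster than $T^{-1/3}$. If the spare lag of $Y$ is dropped and $a\ne0$, the rate is $T^{-1/2}$.

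We make four contributions.

1. We find the **exact rate for every edge**, with no logarithmic gap, and attain all these rates with one confidence region (Theorem 1).
2. We give a **matching criterion** that reads each rate off the lag graph (Theorem 2).
3. We identify the **cost of a spare lag**. Using the last outcome lag or the last confounder lag in every direction guarantees root-$T$ inference. An equation that uses neither produces edges with the worst possible rate (Corollary 3).
4. We construct **valid $z$-statistics without a product rate** and prove their variance optimal (Theorem 4).

Our model is a stationary special case of that of Tan et al., with the two lag orders allowed to differ. The lower bounds therefore apply to their setting. The upper bounds do not cover drift or feedback from outcomes to confounders.

## 2 Related Work

**DML for time series.** The approach of Robinson (1988) and Chernozhukov et al. (2018) has been extended to dependent data by Ciganovic et al. (2026), Yu et al. (2026) and Tan et al. (2026), under rate conditions on the learners. For $s$-smooth functions of $dq$ variables learned at the minimax rate, the product condition reads $s>dq/2$. We reach the DML variance once $s>d(q-1)/4$, and the root-$T$ rate at every $s>0$ when the last lag matrix is invertible.

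**Rough nuisance functions.** Ritov and Bickel (1990) showed that information bounds can be unattainable. For independent data in dimension $D$, the exponent $4s/(4s+D)$ and the threshold $D/4$ are familiar from Robins et al. (2008, 2009). Aronow and Lopatto (2026) and Dobriban et al. (2026) treat rough designs, and Hu and Simchi-Levi (2026) treat black-box learners. We borrow three ideas:

- hiding a random regression function in the noise (Wang et al., 2008; Shen et al., 2020);
- comparing pairs with nearby covariates (Ahn and Powell, 1993; Robins et al., 2008);
- letting one smooth regression offset a rough one (Donald and Newey, 1994).

What is new is that the effective dimension differs between edges and depends on the unknown graph.

**Instruments and generic rank.** Common factors obstruct the identification of ARMA models (Hannan, 1969), and distant lags are classical instruments under moving-average errors (Hansen, 1985; see also Thams et al., 2022). Guo et al. (2026) posit small moving-average errors and show that extra lags protect local projections. Here such errors arise from a correctly specified nuisance, and extra lags harm inference on edges. Flow criteria for instruments appear in Kumor et al. (2019). In an unrolled lag graph the coefficients repeat over time, so determinants could cancel. Our treatment of this starts from the periodic-matching idea of Poljak (1989) and Iwata and Shimizu (2007).

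## 3 Methodology

### 3.1 The Partially Linear VARX

We observe $(Y_t,W_t)\in\mathbb R^n\times[0,1]^d$ for $t=1,\dots,T$. Stack $X_t=(Y_{t-1},\dots,Y_{t-p})$ and $C_t=(W_{t-1},\dots,W_{t-q})$. The model is
$$Y_t=\sum_{l=1}^pA_lY_{t-l}+g(C_t)+\varepsilon_t=\Theta^\top X_t+g(C_t)+\varepsilon_t.\tag{1}$$
Rows of $\Theta$ are indexed by $r=(j,l)$, so $\Theta_{ri}=A_l[i,j]$ is the coefficient of the edge $j\to i$ at lag $l$. Let $F$ be the companion matrix, $H_1=(I_n,0,\dots,0)^\top$ and $H_j=F^{j-1}H_1$. The stationary solution is
$$X_t=\sum_{j\ge1}H_j\{g(C_{t-j})+\varepsilon_{t-j}\}.\tag{2}$$

Write $|\cdot|$ for the Euclidean or Frobenius norm and $H^s$ for the $L^2$-Sobolev space. Let $\mathcal C^\beta$ be the space of functions with bounded weak derivatives up to order $\beta$. Fix $B>1$, $0<s\le dq/4$ and an integer $\beta>dq/2$. Smoother $g$ are covered by inclusion.

**Assumption 1.** The unknown parameter $\vartheta=(\Theta,g,\Sigma,\pi)$ satisfies:

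- **(M)** The $\varepsilon_t$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of $W$, with $B^{-1}I\preceq\Sigma\preceq BI$.
- **(S)** $|\Theta|\le B$, and $F$ has spectral radius at most $1-1/B$.
- **(G)** $\|g\|_\infty+\|g\|_{H^s}\le B$.
- **(W)** $W$ is a stationary Markov chain with transition density $\pi\ge1/B$ and $\|\pi\|_{\mathcal C^\beta}\le B$.

This parameter set $\mathcal P$ is compact when $g$ carries the $L^2$ norm and $\pi$ the uniform norm. Call $\vartheta$ *interior* if the inequalities in (M), (S) and (G) are strict. A confidence set is *honest* at level $1-\alpha$ if the limit inferior of its worst-case coverage over $\mathcal P$ is at least $1-\alpha$.

**Goal.** For each $\vartheta$ and each edge, present or absent, find the shortest order of length that an honest interval can have at $\vartheta$.

The candidate rates are
$$\rho_k=T^{-4s/(4s+d(q-k))},\qquad \tau_k=\max\{T^{-1/2},\rho_k\},\qquad 1\le k\le q.$$

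### 3.2 One Adjustment Set for Each Lag

**1. Pilot.** From the first $L=\lceil\sqrt T\rceil$ observations, compute a uniformly consistent $\check\vartheta\in\mathcal P$ (Lemma A.4). No rate is required. With $b=1/\log T$ and a smooth density $\chi$ compactly supported in the open cube, put
$$\bar g(c)=\int\check g\big((1-b)c+by\big)\chi(y)\,dy.$$

**2. Splitting the regressor.** Define instruments $Z_t^j$ and adjustment sets $O_t^j$ by
$$\begin{aligned}
Z^j_t&=\check H_j\{Y_{t-j}-\check\Theta^\top X_{t-j}-\bar g(C_{t-j})\},& O^j_t&=(W_{t-j-1},\dots,W_{t-q})\quad(j<q),\\
Z^q_t&=\check F^{q-1}X_{t-q+1}+\sum_{j<q}\check H_j\bar g(C_{t-j}),& O^q_t&=C_t.
\end{aligned}$$
Iterating the companion form shows that $X_t=\sum_{j=1}^qZ_t^j$ exactly. For $j<q$, the set $O_t^j$ contains only the confounder lags shared by $C_t$ and $C_{t-j}$.

**3. Comparing pairs.** Take two blocks $I,I'$ of $N=\lfloor(T-3L)/2\rfloor$ consecutive times, separated from each other and from the pilot sample by gaps of length $L$. Let $w_j=\check f_j^{-1/2}$, where $\check f_j$ is the density of $O_t^j$ under $\check\pi$. Let $K_j$ be the kernel of the $L^2$ projection onto piecewise polynomials of degree below $\beta$ on a grid of mesh
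$$h_j\asymp T^{-2/(4s+d(q-j))}\quad(j<q),\qquad h_q\asymp T^{-2/(2\beta+dq)}.$$
For processes $a$ and $b$, set
$$U_j(b,a)=\frac1{2N^2}\sum_{t\in I}\sum_{u\in I'}K_j(O^j_t,O^j_u)\,w_j(O^j_t)\,w_j(O^j_u)\,(b_t-b_u)(a_t-a_u)^\top.$$

### 3.3 Confidence Region and Estimator

Discarding the first $k-1$ instruments gives
$$\hat S_k(\Theta')=\sum_{j=k}^qU_j\big(Z^j,\;Y-\Theta'^\top X-\bar g(C)\big),\qquad \hat J_k=\sum_{j=k}^qU_j(Z^j,X).$$
These satisfy
$$\hat S_k(\Theta')=\hat S_k(\Theta)-\hat J_k(\Theta'-\Theta).\tag{3}$$
The estimator is $\hat\Theta_k=\hat J_k^{-1}\hat S_k(0)$, or zero if $\hat J_k$ is singular. For a constant $M$, the confidence region is
$$\mathcal R=\{\Theta':|\Theta'|\le B,\ |\hat S_k(\Theta')|\le M\tau_k\text{ for }k=1,\dots,q\}.$$
It is convex, so its projections $\mathcal R_{ri}$ on the entries are intervals. No lag order is selected.

## 4 Theoretical Analysis

**The index of an edge.** Remove from the regressor both the confounders and the last $k-1$ shocks:
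$$V_t^k=X_t-\mathbb E[X_t\mid C_t]-\sum_{j<k}H_j\varepsilon_{t-j},\qquad J_k=\mathbb E[V_t^kV_t^{k\top}].$$
By (2),
$$J_k=\Gamma+\sum_{j\ge k}H_j\Sigma H_j^\top,\qquad \Gamma=\mathbb E\operatorname{Var}\Big(\sum_{j\ge1}H_jg(C_{t-j})\Bigm|C_t\Big).\tag{4}$$
Hence $J_1\succeq\dots\succeq J_q$. The matrix $J_1$ is the $J$ of Tan et al. and is always invertible. The *index* of row $r$ is
$$\kappa_r(\vartheta)=\max\{k\le q:\ e_r\in\operatorname{range}J_k\}.$$

**Theorem 1 (Exact edge-wise rates).** *Let Assumption 1 hold and fix $\alpha\in(0,1/2)$.*

*(a) For a large enough constant $M$, the region $\mathcal R$ is honest at level $1-\alpha$. At every $\vartheta$, each $\mathcal R_{ri}$ has length $O_p(\tau_{\kappa_r(\vartheta)})$. The diameter of $\mathcal R$ is $O_p(\tau_1)$ uniformly over $\mathcal P$.*

*(b) For every interior $\vartheta_0$ and $\epsilon>0$, there is $\gamma>0$ such that every honest level-$(1-\alpha)$ interval for $\Theta_{ri}$ satisfies*
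$$\liminf_{T\to\infty}P_{\vartheta_0}\big(\text{length}\ge\gamma\tau_{\kappa_r(\vartheta_0)}\big)\ge1-2\alpha-\epsilon.$$
*This holds even if $\pi$ is known and honesty is required only near $\vartheta_0$.*

*(c) Suppose $\vartheta_0$ is interior and $4s<d(q-\kappa_r(\vartheta_0))$. Consider any interval whose endpoints are within $O_p(T^{-1/2})$ of $\Theta_{ri}$ at $\vartheta_0$. Its worst-case coverage on every neighborhood of $\vartheta_0$ tends to zero.*

Part (c) applies to DML intervals with any learner, with $T$ counting all observations used.

**Proof idea.** If $x\in\ker J_{k+1}$, then $x^\top X_t$ is a function of $C_t$ plus a moving average of $k$ past shocks. Moving $\Theta$ along $x$ can therefore be undone by changing $g$ and adding a moving-average error of order $k$. A random function of $q-k$ consecutive confounder lags fits into $C_t$ at $k+1$ shifts, so it can imitate that error up to size $\rho_k$. Conversely, the instruments $Z^k,\dots,Z^q$ determine the range of $J_k$ to accuracy $\tau_k$.

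**From the graph to the index.** Fix a lag graph $\mathcal G$, that is, a set of triples $(i,j,l)$ for which $A_l[i,j]$ may be nonzero. Let $q_i\in\{0,\dots,q\}$ be the oldest confounder lag on which $g_i$ depends, with $q_i=0$ for constant $g_i$. Call $g$ *non-redundant* if every nontrivial combination $\sum_{i:q_i\ge1}b_ig_i(C_{t+q_i})$ depends on $W_t$. When all $q_i=1$, this says that the $g_i$ are linearly independent modulo constants.

For $1\le k<q$, form a bipartite graph:

- The left nodes are the equations $(i,a)$ with $1\le a\le k_i:=\min(k,q-q_i)$.
- The right nodes are the variables $(j,l)$ with $l\ge1$.
- Equation $(i,a)$ is joined to the variable $(i,a)$, and to $(j,a+l)$ for every $(i,j,l)\in\mathcal G$.

Let $\nu_k(S')$ be the largest size of a matching whose right nodes lie in $S'$. Let $S=\{(j,l):l>p\}$ be the variables too old to be regressors.

**Theorem 2 (Matching criterion).** *For Lebesgue-almost every admissible choice of coefficients on $\mathcal G$, every non-redundant $g$, and all $\Sigma$ and $\pi$,*
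$$\kappa_r=\min\{1\le k<q:\ \nu_k(S\cup\{r\})>\nu_k(S)\},$$
*with $\kappa_r=q$ if no such $k$ exists.*

The two extreme cases need no genericity.

**Corollary 3 (The cost of a spare lag).**

*(a) Suppose $A_p$ is invertible, or $b^\top g(C_t)$ depends on $W_{t-q}$ for every $b\ne0$. Then $J_q\succ0$, and every edge has rate $T^{-1/2}$ for every $s>0$.*

*(b) Suppose equation $i$ involves neither $Y_{t-p}$ nor $W_{t-q}$. Then every lag-one edge out of series $i$ has index $1$.*

*In particular, the minimax rate for $\Theta$ over $\mathcal P$ is $\tau_1$. It is parametric exactly when $s\ge d(q-1)/4$.*

**Tests without a product rate.** Let $m$ be the smallest $k\ge1$ with $d(q-k)<4s$.

**Theorem 4 (Normality and optimal variance).** *Suppose $J_m(\vartheta_0)\succ0$, and put $v=\Sigma_{ii}(J_m^{-1})_{rr}$, evaluated at $\vartheta_0$.*

*(a) Along every sequence $\vartheta_T\to\vartheta_0$ in $\mathcal P$,*
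$$\sqrt T\operatorname{vec}(\hat\Theta_m-\Theta_T)\xrightarrow{d}\mathcal N(0,\Sigma\otimes J_m^{-1}),$$
*and $\check\Sigma\otimes\hat J_m^{-1}$ consistently estimates this covariance.*

*(b) Suppose also that $\vartheta_0$ is interior and $4s/d\notin\{1,\dots,q-1\}$. For every estimator $\tilde\theta$, neighborhood $\mathcal U$ of $\vartheta_0$ and $y>0$,*
$$\limsup_{T\to\infty}\inf_{\vartheta\in\mathcal U}P_\vartheta\big(\sqrt T|\tilde\theta-\Theta_{ri}|\le y\big)\le P\big(|\mathcal N(0,v)|\le y\big).$$

## 5 Examples

**The benchmark graphs of Tan et al.** Their example has the lag-one cycle $3\to1\to2\to3$. Its first regime adds self-edges at lag 2 for series 1 and 2, and at lag 3 for series 3. Take these graphs under Assumption 1, with generic coefficients and a non-redundant $g$ having all $q_i=1$. Theorem 2 gives the following indices, listed by lag $1,\dots,p$.

| Graph | $(p,q)$ | Out of series 1 | Out of series 2 | Out of series 3 |
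|---|---|---|---|---|
| Cycle only | (1,5) | 5 | 5 | 5 |
| Cycle only | (5,5) | 1,1,2,3,4 | 1,1,2,3,4 | 1,1,2,3,4 |
| Six edges | (3,3) | 1,1,1 | 1,3,1 | 3,1,3 |
| Six edges | (5,5) | 1,1,1,2,3 | 1,1,1,2,3 | 1,1,2,1,2 |

For $d=3$, $q=5$ and $s=1$, indices $1,2,3$ give rates $T^{-1/4}$, $T^{-4/13}$ and $T^{-2/5}$. Larger indices give $T^{-1/2}$. Fitting five lags to the cycle thus lowers the rate of its true edges from $T^{-1/2}$ to $T^{-1/4}$. The table also shows that rates need not be monotone in the lag.

**A correctly specified AR(1).** For $n=p=1$, constant $g$ and coefficient $a\ne0$, Theorem 4 gives $v=(1-a^2)\,a^{-2(m-1)}$. Roughness then costs a constant factor and leaves the rate unchanged.

## 6 Conclusion

The accuracy available for a lagged edge depends on how many confounder lags a hidden moving average can use. A matching in the lag graph generically determines that number, and one confidence region attains the resulting rate for every edge. When the nuisance is rough, the maximal lag affects the rate of inference as well as the variance.

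## 7 Future Work

The constant $M$ depends on the constants of the model, and calibrating it from data remains open. We have not run simulations or found the optimal variance at the excluded values of $s$. Drift and feedback need new upper bounds. Non-Gaussian noise may allow faster rates, as Jin et al. (2025) show for independent data.

## Appendix A Full Proofs

### A.1 Notation and basic facts

**Roadmap.** Lemmas A.1 and A.2 control variances and smoothness. Lemma A.3 describes $\ker J_k$, and Lemma A.4 supplies the pilot. Section A.2 proves the upper bounds, A.3 the lower bounds and A.4 the graphical results.

In A.1 and A.2, constants in $\lesssim$ are uniform over the parameter and the pilot. The letter $\lambda$ denotes a uniform constant in $(0,1)$. Compactness and (S) give $\|F^j\|\lesssim\lambda^j$.

We use two standard facts. A linear operator bounded on $L^2$ and $H^\beta$ is bounded on $H^s$, by interpolation. The piecewise-polynomial projection $\Pi$ of mesh $h$, with $\Pi^\perp=\mathrm{Id}-\Pi$, satisfies
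$$\|\Pi^\perp u\|_2\lesssim h^\sigma\|u\|_{H^\sigma},\qquad\sigma\in\{s,\beta\}.\tag{A.1}$$

Call a scalar process *$\nu$-short* if $x_t=\sum_{l\ge0}x_t^{(l)}$, where $x_t^{(l)}$ is a fixed function of $(W_u,\varepsilon_u)_{t-l\le u\le t}$ and $\mathbb E[|x_t^{(l)}|^\nu\mid W]^{1/\nu}\lesssim\lambda^l$. By (2), the coordinates of $Y$, $X$, $Z^j$ and $V^k$ are 4-short. A product of two 4-short processes is 2-short, by conditional Cauchy–Schwarz. Multiplication by a bounded function of $C_t$ preserves shortness.

**Lemma A.1 (Variance).** *If $x$ is 2-short and $\psi\in L^2$, then $\operatorname{Var}\big(N^{-1}\sum_{t=1}^Nx_t\psi(C_t)\big)\lesssim\|\psi\|_2^2/N$.*

*Proof.* The stationary density $f_W$ lies in $[1/B,B]$, so $\pi(x,y)\ge B^{-2}f_W(y)$. The transition operator therefore has norm at most $1-B^{-2}$ on centered functions in $L^2(f_W)$. Functions of two time windows at distance $j\ge1$ thus have absolute correlation at most $(1-B^{-2})^j$.

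The variable $x_t^{(l)}\psi(C_t)$ uses at most $l+q+1$ consecutive times and has second moment $\lesssim\lambda^{2l}\|\psi\|_2^2$. Its average has variance $\lesssim(l+1)\lambda^{2l}\|\psi\|_2^2/N$. Sum the standard deviations over $l$. ∎

**Lemma A.2 (Smoothing).** *Let $O_t$ be one of the $O^j_t$, with density $f$. Then $f$, $1/f$ and $f^{-1/2}$ are bounded in $\mathcal C^\beta$. Uniformly in $l\ge0$, the operator*
$$u\mapsto\mathbb E[u(C_{t-l})\mid O_t=\cdot\,]$$
*is bounded on $L^\infty$, $H^s$ and $\mathcal C^\beta$. Uniformly in $l\ge q$, it is bounded from $L^\infty$ to $\mathcal C^\beta$.*

In words, roughness passes between times only through shared confounder lags.

*Proof.* For $j\ge2$, the $j$-step transition density is $\int\pi(x,v)\,\mathbb E[\pi(W_{j-1},y)\mid W_1=v]\,dv$. It is bounded in $\mathcal C^\beta$ uniformly in $j$. So is $f_W(y)=\int f_W(x)\pi(x,y)\,dx$, and hence so is the joint density of $W$ at any $2q$ or fewer times. The density $f$ is also bounded below, which gives the first claim.

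The operator equals $\int u(o',c')k_l(o,c')\,dc'$. Here $o'$ collects the coordinates shared by $C_{t-l}$ and $O_t$, and $c'$ collects the rest of $C_{t-l}$. The conditional density $k_l$ is bounded in $\mathcal C^\beta$. Leibniz's rule gives boundedness on $L^2$, $L^\infty$, $H^\beta$ and $\mathcal C^\beta$, and interpolation gives $H^s$. If $l\ge q$, no coordinate is shared, so all derivatives fall on $k_l$. ∎

**Lemma A.3 (The kernel).** *Let $0\le k<q$. Then $x\in\ker J_{k+1}$ if and only if there are $c_1,\dots,c_k\in\mathbb R^n$ such that:*

- *(K1) $x^\top X_t=\sum_{a=1}^kc_a^\top\big(Y_{t-a}-\sum_lA_lY_{t-a-l}\big)$, as a formal identity in the lags of $Y$.*
- *(K2) $\sum_{a=1}^kc_a^\top g(C_{t-a})$ is a function of $C_t$.*

*In particular, $J_1\succ0$.*

*Proof.* By (4), $x\in\ker J_{k+1}$ means that $H_a^\top x=0$ for $a>k$ and $x^\top\Gamma x=0$. Put $c_a=H_a^\top x$. By (1) and (2), both conditions then hold almost surely. The identity is formal because, in a nontrivial combination of lags of $Y$, the most recent lag contributes independent nondegenerate noise.

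Conversely, compare the coefficients of each $\varepsilon_{t-a}$ in (K1). This gives $H_a^\top x=c_a$ for $a\le k$ and $H_a^\top x=0$ for $a>k$. Then (K2) gives $x^\top\Gamma x=0$. ∎

**Lemma A.4 (Pilot).** *Each $J_k$ is continuous on $\mathcal P$, and there is a uniformly consistent estimator $\check\vartheta\in\mathcal P$.*

*Proof.* Enumerate as $\mathsf m_\nu(\vartheta)$ the means of:

- products of two coordinates of $(Y_t,X_t)$;
- products of one such coordinate with a monomial in $C_t$;
- monomials in $(W_{t-1},W_t)$.

The series (2) converges uniformly, and the uniform minorization makes $f_W$ continuous in $\pi$. After truncation, $\mathsf m_\nu$ and $J_k$ are built from finitely many integrals, at most quadratic in $g$, against uniformly bounded densities and conditional densities. They are therefore continuous.

The moments determine $\pi$, then $\mathbb E[(Y_t,X_t)\mid C_t]$, then $\Theta=J_1^{-1}\mathbb E\operatorname{Cov}(X_t,Y_t\mid C_t)$, and finally $g$ and $\Sigma$. Let $\check\vartheta$ be a measurable minimizer over $\mathcal P$ of $\sum_\nu2^{-\nu}\min(|\hat{\mathsf m}_\nu-\mathsf m_\nu(\cdot)|,1)$, where $\hat{\mathsf m}_\nu$ are the sample moments. By Lemma A.1, the criterion at the truth is uniformly $o_p(1)$. A continuous injection on a compact set has a uniformly continuous inverse, which proves consistency. ∎

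### A.2 Upper bounds

**Roadmap.** We first make the blocks independent. Lemma A.5 expands the pair statistic, and Proposition A.6 applies the expansion to the estimating equations.

**Independent blocks.** Since $\pi\ge1/B$, two copies of the chain can be coupled to meet with probability at least $1/B$ at each step. Couple the observed path to a fresh stationary copy in each gap, using that copy's noise from the start of the gap. Both couplings succeed within $L/2$ steps, except with probability $O(e^{-cL})$. On success, the $Y$ values needed in the following block differ from those of the copy by $O(e^{-cL})$ in $L^2$.

The kernels $K_j$ are bounded by a power of $T$, so all statistics change by $o_p(1/T)$, uniformly. We may therefore treat the pilot sample, $I$ and $I'$ as independent, and condition on the pilot.

**The smoothed pilot.** The map $\check g\mapsto\bar g$ is uniformly bounded on $L^\infty$, $L^2$ and $H^\beta$, hence on $H^s$. It converges strongly to the identity on $L^2$. Moving derivatives onto $\chi$ gives $\|\bar g\|_{\mathcal C^\beta}\lesssim\log^\beta T$.

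Fix $j$ and drop it from the notation. Let $D$ be the dimension of $O_t$, and put $m_x=\mathbb E[x_t\mid O_t=\cdot\,]$ and $\mu_x=wfm_x$.

**Lemma A.5 (Pair expansion).** *For 4-short $a$ and $b$,*
$$U(b,a)=\mathbb E\big[(w^2f)(O_t)\operatorname{Cov}(a_t,b_t\mid O_t)\big]+\frac1{2N}\sum_{t\in I\cup I'}(\zeta_t-\mathbb E\zeta_t)+R,$$
*where*
$$\zeta_t=(w^2f)(O_t)\big\{(a_t-m_a(O_t))(b_t-m_b(O_t))+\operatorname{Cov}(a_t,b_t\mid O_t)\big\}.$$
*The centered sum is $O(T^{-1/2})$ in $L^2$, and*
$$(\mathbb ER^2)^{1/2}\lesssim h^\beta+\|\Pi^\perp\mu_a\|_2\|\Pi^\perp\mu_b\|_2+\frac{h^{-D/2}}T+T^{-1/2}\sum_{x\in\{1,a,b,ab\}}\|\Pi^\perp\mu_x\|_2.$$

*Proof.* Put $\hat x=N^{-1}\sum_{t\in I}x_tw(O_t)K(O_t,\cdot)$, which has mean $\Pi\mu_x$, and let $\dot x=\hat x-\Pi\mu_x$. Primes denote the same objects on $I'$. Since $K$ is a projection kernel,
$$2U=\langle\widehat{ab},\hat1'\rangle+\langle\hat1,\widehat{ab}'\rangle-\langle\hat a,\hat b'\rangle-\langle\hat b,\hat a'\rangle.$$
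Each product expands as
$$\langle\hat x,\hat y'\rangle=\langle\mu_x,\mu_y\rangle-\langle\Pi^\perp\mu_x,\Pi^\perp\mu_y\rangle+\langle\dot x,\Pi\mu_y\rangle+\langle\Pi\mu_x,\dot y'\rangle+\langle\dot x,\dot y'\rangle.$$

The first terms give the stated expectation. The second terms give the first two parts of the bound, since $\mu_{ab}$ is bounded and $\mu_1$ is bounded in $\mathcal C^\beta$.

The term $\langle\dot x,\Pi\mu_y\rangle$ is the centered average of $x_t(w\Pi\mu_y)(O_t)$. By Lemma A.1, replacing $\Pi\mu_y$ with $\mu_y$ costs $O(T^{-1/2}\|\Pi^\perp\mu_y\|_2)$ in $L^2$. After this replacement the linear terms sum to the centered average of $\zeta_t$, which Lemma A.1 also bounds.

Finally, independence and Lemma A.1 give $\mathbb E\langle\dot x,\dot y'\rangle^2\lesssim N^{-1}\mathbb E\|\dot y'\|_2^2$. Applying the same lemma to an orthonormal basis of the range of $\Pi$ gives $\mathbb E\|\dot y'\|_2^2\lesssim h^{-D}/N$. ∎

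**Proposition A.6 (Estimating equations).** *Let $1\le k\le q$.*

1. *$\hat S_k(\Theta)=O_p(\tau_k)$, uniformly over $\mathcal P$.*
2. *At each $\vartheta$, $\hat J_kx=O_p(\tau_k)$ for every $x\in\ker J_k$.*
3. *Along $\vartheta_T\to\vartheta_0$, $\hat J_k\to J_k(\vartheta_0)$ in probability.*
4. *Along $\vartheta_T\to\vartheta_0$, $\sqrt T\operatorname{vec}\hat S_m(\Theta_T)\xrightarrow{d}\mathcal N(0,\Sigma\otimes J_m)$.*

*Proof. Step 1 (valid moments).* In parts 1 and 2, each coordinate of the second argument of $U_j$ has the form
$$a_t=u(C_t)+\text{a linear function of }(\varepsilon_t,\dots,\varepsilon_{t-k+1}),$$
with $u$ bounded in $L^\infty\cap H^s$. In part 1, $u$ is a coordinate of $g-\bar g$. In part 2, $x^\top V_t^k=0$, so $u=\mathbb E[x^\top X_t\mid C_t=\cdot\,]$, and Lemma A.2 applies.

Let $b$ be a coordinate of $Z^j$ with $j\ge k$. If $j<q$, then $b_t$ depends only on $W$ up to time $t-j-1$ and on noise up to time $t-j$. The set $O_t^j$ contains $W_{t-j-1}$ and every older component of $C_t$. By the Markov property, $a_t$ and $b_t$ are independent given $O_t^j$. If $j=q$, then given $C_t$ the variable $a_t$ depends only on noise that does not enter $b_t$. In both cases, $\operatorname{Cov}(a_t,b_t\mid O_t^j)=0$.

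*Step 2 (remainders).* Let $j<q$. By (2) and Lemma A.2, $\mu_a$ and $\mu_b$ are bounded in $H^s$. By (A.1) and $\beta\ge2s$, the first three terms in the bound on $R$ are
$$\lesssim h_j^{2s}+h_j^{-d(q-j)/2}/T\asymp\rho_j.$$

Now let $j=q$. The vector $X_{t-q+1}$ involves $g(C_{t-l})$ only for $l\ge q$. Lemma A.2 therefore gives $\|\mu_b\|_{\mathcal C^\beta}\lesssim\log^\beta T$. The same three terms are
$$\lesssim T^{-2\beta/(2\beta+dq)}\log^\beta T=o(T^{-1/2}).$$
The fourth term is always $O(T^{-1/2})$. Since $\rho_j\le\rho_k$, parts 1 and 2 follow.

*Step 3 (the Jacobian).* By a subsequence argument, we may take the pilot to be deterministic and convergent to $\vartheta_0$. Then $\|\bar g-g\|_2\to0$ and $w_j^2f_j\to1$ uniformly. Put
$$\tilde Z^j_t=(w_j^2f_j)(O^j_t)\{Z_t^j-\mathbb E[Z_t^j\mid O_t^j]\}.$$
For $j<q$, both $Z_t^j$ and $\tilde Z_t^j$ differ from $H_j\varepsilon_{t-j}$ by $o(1)$ in $L^2$. Since $\sum_jZ_t^j=X_t$,
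$$\mathbb E\Big|\sum_{j\ge k}\tilde Z_t^j-V_t^k\Big|^2\to0.\tag{A.2}$$
Step 2 shows $\|\Pi^\perp\mu_b\|_2\to0$, so Lemma A.5 gives
$$\hat J_k=\sum_{j\ge k}\mathbb E[\tilde Z_t^jX_t^\top]+o_p(1)=\mathbb E[V_t^kX_t^\top]+o_p(1).$$
The last expectation is $J_k(\vartheta_T)$, because $V^k_t$ is orthogonal to $X_t-V_t^k$. Continuity gives part 3.

*Step 4 (the normal limit).* Take $k=m$ and $a_t=\varepsilon_t+(g-\bar g)(C_t)$. Coordinatewise, $m_{ab}=m_am_b$ by Step 1. So $\mu_a$ and $\mu_{ab}$ tend to zero in $L^2$. As $\rho_m=o(T^{-1/2})$, every remainder is $o_p(T^{-1/2})$.

In matrix form, $\zeta_t=\tilde Z_t^j\varepsilon_t^\top+\tilde Z_t^j\psi_j(C_t)^\top$ with $\|\psi_j\|_2\to0$. The centered average of the second term is $o_p(T^{-1/2})$ by Lemma A.1. The first term is a martingale difference, so (A.2) gives
$$\hat S_m(\Theta_T)=\frac1{2N}\sum_{t\in I\cup I'}V_t^m\varepsilon_t^\top+o_p(T^{-1/2}).$$
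The averaged conditional covariance of the vectorized summands tends to $\Sigma\otimes J_m$ by Lemma A.1. Their fourth moments are bounded, which gives Lindeberg's condition. The martingale central limit theorem and $2N/T\to1$ prove part 4. ∎

*Proof of Theorem 1(a).* Honesty is part 1. Fix $\vartheta$, and let $P_k$ be the orthogonal projection onto the range of $J_k$. Uniformly over $\Theta'\in\mathcal R$, the difference $\delta=\Theta'-\Theta$ satisfies $|\delta|\le2B$. By (3), it also satisfies $\hat J_k\delta=O_p(\tau_k)$.

Part 2 gives $\hat J_k(I-P_k)=O_p(\tau_k)$, so $\hat J_kP_k\delta=O_p(\tau_k)$. By part 3, $\hat J_k$ is bounded below on the range of $J_k$ with probability tending to one. Hence $P_k\delta=O_p(\tau_k)$. For $k=\kappa_r$ we have $P_ke_r=e_r$, which gives the length bound.

Along any convergent parameter sequence, $\hat J_1$ has an invertible limit, so the diameter is $O_p(\tau_1)$. Compactness makes this uniform. ∎

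*Proof of Theorem 4(a).* By (3), $\hat\Theta_m-\Theta_T=\hat J_m^{-1}\hat S_m(\Theta_T)$ with probability tending to one. Apply parts 3 and 4 and Lemma A.4. ∎

### A.3 Lower bounds

**Roadmap.** We introduce laws with moving-average errors. Lemma A.7 approximates them by mixtures from the model, and Lemma A.8 computes their information.

Fix an interior $\vartheta_0$, an integer $1\le k\le q$, and vectors $x\in\mathbb R^{np}$ and $c\in\mathbb R^n$. Constants may now depend on these choices. Evaluate $H_j$, $V^k_t$ and $J_k$ at $\vartheta_0$, and put
$$u=\mathbb E_0[x^\top X_t\mid C_t=\cdot\,],\qquad\Theta_\eta=\Theta_0+\eta xc^\top,\qquad g_\eta=g_0-\eta cu,\qquad N_j=cx^\top H_j.$$
Lemma A.2 gives $u\in L^\infty\cap H^s$. For small $\eta$, let $Q_\eta$ be the law of the observed data from the stationary solution of
$$Y_t=\Theta_\eta^\top X_t+g_\eta(C_t)+\omega_t,\qquad\omega_t=\varepsilon_t-\eta\sum_{j=1}^{k-1}N_j\varepsilon_{t-j},\tag{A.3}$$
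with $(W,\varepsilon)$ distributed as under $\vartheta_0$. Along the $\vartheta_0$ process, the right side equals $Y_t+\eta cx^\top V_t^k$. Uniqueness of the stationary solution therefore gives
$$Q_\eta=P_{\vartheta_0}\quad\text{whenever }x\in\ker J_k.\tag{A.4}$$

We use a consequence of Pinsker's inequality and the Gaussian Kullback–Leibler formula. If $G\succeq c_0I$, then
$$\mathrm{TV}\big(\mathcal N(\mu,G),\mathcal N(\mu',G')\big)\lesssim|\mu-\mu'|+|G-G'|,\tag{A.5}$$
with a constant depending only on $c_0$. Given the whole path of $W$, the vector $(Y_1,\dots,Y_T)$ is Gaussian under $Q_\eta$. Its covariance has eigenvalues bounded above and below, because its spectral density does.

**Lemma A.7 (Imitation).** *Let $k\ge2$ and $0<|\eta|\le\rho_{k-1}$, and let $\mathcal U$ be a neighborhood of $\vartheta_0$. For large $T$, some prior on $\{\vartheta\in\mathcal U:\Theta=\Theta_\eta,\ \pi=\pi_0\}$ has a mixture law within total variation $O(|\eta|/\rho_{k-1})+o(1)$ of $Q_\eta$.*

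In words, a small moving-average error cannot be told apart from a rough confounder effect.

*Proof.* We may assume that $|\eta|/\rho_{k-1}$ is small. Put $D=d(q-k+1)$ and $h=T^{-2/(4s+D)}$, so that
$$\rho_{k-1}=h^{2s}=(Th^{D/2})^{-1}.$$

*Step 1 (the prior).* Choose a smooth $\phi$ supported in $(-1,1)^D$ with $\sum_{\nu\in\mathbb Z^D}\phi(z-\nu)^2=1$. Let $\xi_1,\dots,\xi_{k-1}$ be independent copies of
$$\xi(z)=\sum_\nu\gamma_\nu\phi(z/h-\nu),\qquad\gamma_\nu\text{ i.i.d. }\mathcal N(0,I_n).$$
Put $\Omega_t=(W_{t-1},\dots,W_{t-(q-k+1)})$. Each of $\Omega_t,\dots,\Omega_{t-k+1}$ is part of $C_t$. Let $\Lambda_j=\operatorname{Cov}(\omega_t,\omega_{t-j})$, which is $O(\eta)$ for $j\ge1$. Define
$$\Delta(C_t)=\sum_{j=1}^{k-1}\Big\{|\eta|^{1/2}\xi_j(\Omega_t)+|\eta|^{-1/2}\Lambda_j\xi_j(\Omega_{t-j})\Big\},$$
$$\Sigma_\eta=\Lambda_0-\sum_{j=1}^{k-1}\big(|\eta|I+|\eta|^{-1}\Lambda_j\Lambda_j^\top\big)=\Sigma_0+O(\eta).$$
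Take the random parameter $(\Theta_\eta,g_\eta+\Delta,\Sigma_\eta,\pi_0)$.

*Step 2 (membership).* A derivative of $\xi$ of order $l$ has variance $O(h^{-2l})$. The inequality $\|\xi\|_{H^s}\lesssim\|\xi\|_2^{1-s/\beta}\|\xi\|_{H^\beta}^{s/\beta}$ and Hölder's inequality give
$$\mathbb E\|\Delta\|_{H^s}^2\lesssim|\eta|h^{-2s}=|\eta|/\rho_{k-1}.$$
Only $O(h^{-D})$ coefficients $\gamma_\nu$ matter, so $\mathbb E\|\Delta\|_\infty\lesssim\sqrt{|\eta|\log T}\to0$. Since $\vartheta_0$ is interior, Markov's inequality places the parameter in $\mathcal U$ except with probability $O(|\eta|/\rho_{k-1})+o(1)$. Conditioning the prior on $\mathcal U$ changes the mixture by at most this amount.

*Step 3 (distance).* Use the unconditioned prior and fix the path of $W$. The mixture is then Gaussian, with the same mean as $Q_\eta$. Write
$$\operatorname{Cov}\big(\xi(\Omega_t),\xi(\Omega_u)\mid W\big)=(\mathbf 1_{t=u}+R_{tu})I_n.$$
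Here $R_{tt}=0$ and $|R_{tu}|\le\mathbf 1\{|\Omega_t-\Omega_u|_\infty\le2h\}$.

For $u<t$, reveal the chain in time order. For $R_{tu}$ to be nonzero, each of the $q-k+1$ components of $\Omega_t$ must fall within $2h$ of an earlier value. Each does so with conditional probability at most $B(4h)^d$. Thus $\mathbb ER_{tu}^2\lesssim h^D$, even if $\Omega_t$ and $\Omega_u$ overlap.

The conditional covariance of the data is affine in $R$. At $R=0$, the sum of $\Delta(C_t)$ and the new noise has exactly the autocovariances $\Lambda_j$. The covariance then equals that of $Q_\eta$.

The field $\xi_j$ enters $Y_t$ as $\sum_{l\ge0}L_{jl}\xi_j(\Omega_{t-l})$, with $|L_{jl}|\lesssim|\eta|^{1/2}\lambda^l$. Block $(t,u)$ of the covariance difference is therefore
$$\sum_{j,l,l'}L_{jl}L_{jl'}^\top R_{t-l,u-l'}.$$
By Minkowski's inequality, it has $L^2$ norm $O(|\eta|h^{D/2})$. The whole difference has expected Frobenius norm $O(T|\eta|h^{D/2})=O(|\eta|/\rho_{k-1})$. Apply (A.5) and average over $W$. ∎

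**Lemma A.8 (Information).** *There are laws $\tilde Q_\eta$ for the path up to time $T$, with $\tilde Q_0=P_{\vartheta_0}$, whose observed marginals are within total variation $O(|\eta|)$ of $Q_\eta$. For fixed $z$, under $\tilde Q_0$,*
$$\log\frac{d\tilde Q_{z/\sqrt T}}{d\tilde Q_0}=z\,\mathcal S_T-\frac{z^2}2\mathcal I+o_p(1),\qquad\mathcal S_T\xrightarrow{d}\mathcal N(0,\mathcal I),$$
*where $\mathcal I=(x^\top J_kx)(c^\top\Sigma_0^{-1}c)$.*

*Proof.* Let $\tilde Q_\eta$ follow $\vartheta_0$ for $t\le0$ and (A.3) for $t\ge1$. Drive it and $Q_\eta$ with the same $(W,\varepsilon)$. Given $W$, the two values of $X_1$ differ by $O(\eta)$ in $L^2$. Later states differ by powers of the stable companion matrix applied to this difference.

Write the two observed vectors, given $W$, as $\mu+G\varepsilon$ and $\tilde\mu+\tilde G\varepsilon$ with standardized noise. Then $|\mu-\tilde\mu|+|G-\tilde G|=O(\eta)$, and $G$ has bounded operator norm. Hence $|GG^\top-\tilde G\tilde G^\top|=O(\eta)$, and (A.5) gives the first claim.

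Now take a path from $\tilde Q_0$. The noise recovered from it by (A.3) is $\varepsilon_t-d_t$, where $d_t=0$ for $t\le0$ and
$$d_t=\eta cx^\top V_t^k+\eta\sum_{j<k}N_jd_{t-j}\qquad(t\ge1).$$
So $d_t$ is predictable and equals $\eta cx^\top V_t^k+O(\eta^2)$ in $L^2$, uniformly in $t$. The log-likelihood ratio is
$$\sum_{t=1}^T\Big(d_t^\top\Sigma_0^{-1}\varepsilon_t-\tfrac12d_t^\top\Sigma_0^{-1}d_t\Big).$$
Set $\eta=z/\sqrt T$. Martingale orthogonality removes the $O(\eta^2)$ part of the linear term. Lemma A.1 and the martingale central limit theorem give the expansion, with $\mathcal S_T=T^{-1/2}\sum_t(x^\top V_t^k)(c^\top\Sigma_0^{-1}\varepsilon_t)$. ∎

*Proof of Theorem 1(b).* Write $\kappa=\kappa_r(\vartheta_0)$ and $\theta_0=(\Theta_0)_{ri}$.

Suppose first that $4s<d(q-\kappa)$, so $\kappa<q$ and $\tau_\kappa=\rho_\kappa$. Since $e_r\notin\operatorname{range}J_{\kappa+1}$, there is $x\in\ker J_{\kappa+1}$ with $x_r=1$. Take $k=\kappa+1$, $c=e_i$ and $\eta=\gamma\rho_\kappa$. By (A.4) and Lemma A.7, $P_{\vartheta_0}$ is within $O(\gamma)+o(1)$ of a mixture of laws having $\Theta_{ri}=\theta_0+\eta$.

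Otherwise $\tau_\kappa=T^{-1/2}$. Take $k=1$, $x=e_r$, $c=e_i$ and $\eta=\gamma/\sqrt T$. Then $Q_\eta$ itself belongs to the model, and Lemma A.8 gives the same distance bound.

In either case, under $P_{\vartheta_0}$ an honest interval contains both $\theta_0$ and $\theta_0+\eta$ with probability at least $1-2\alpha-O(\gamma)-o(1)$. Choose $\gamma$ small. ∎

*Proof of Theorem 1(c).* Use the first construction with $T^{-1/2}\ll\eta\ll\rho_\kappa$. The interval misses $\theta_0+\eta$ with probability tending to one under $P_{\vartheta_0}$, and hence under the mixture. Its average coverage under the prior therefore tends to zero. ∎

*Proof of Theorem 4(b).* Take $k=m$, $x=J_m^{-1}e_r$ and $c=\Sigma_0e_i$. Then $\mathcal I=v$ and $(\Theta_\eta)_{ri}=\theta_0+\eta v$.

We apply Hájek's local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For an expansion as in Lemma A.8 and a target $\theta_z=\theta_0+zb/\sqrt T$, it gives
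$$\inf_{A\text{ finite}}\limsup_T\min_{z\in A}\tilde Q_{z/\sqrt T}\big(\sqrt T|\tilde\theta-\theta_z|\le y\big)\le P\big(|\mathcal N(0,b^2/\mathcal I)|\le y\big).$$
Here $b^2/\mathcal I=v$, and Lemma A.8 lets us replace $\tilde Q$ by $Q$.

If $m=1$, each $Q_{z/\sqrt T}$ is eventually a law from $\mathcal U$. If $m\ge2$, the condition on $s$ gives $T^{-1/2}=o(\rho_{m-1})$. Lemma A.7 then replaces each $Q_{z/\sqrt T}$, $z\neq0$, by a mixture over $\mathcal U$ with the same target, at cost $o(1)$. ∎

### A.4 The graphical results

*Proof of Theorem 2. Step 1 (reduction to ranks).* Fix $1\le k<q$. We claim that (K2) holds exactly when $(c_a)_i=0$ for all $a>q-q_i$.

This condition is clearly sufficient. If it fails, let $\ell>q$ be the largest value of $a+q_i$ among the nonzero entries. Only terms attaining $\ell$ involve $W_{t-\ell}$. They have $q_i\ge1$, so their sum depends on $W_{t-\ell}$ by non-redundancy. The joint densities of $W$ are positive, so (K2) fails.

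Let $\mathsf M$ have one row per equation and one column per variable of the bipartite graph. Row $(i,a)$ has entry $1$ in column $(i,a)$ and entry $-A_l[i,j]$ in column $(j,a+l)$. By (K1), $\ker J_{k+1}$ consists of the row combinations that vanish on $S$, restricted to the regressor columns. Therefore
$$e_r\notin\operatorname{range}J_{k+1}\iff\operatorname{rank}\mathsf M_{S\cup\{r\}}>\operatorname{rank}\mathsf M_S,$$
where subscripts select columns.

It remains to show that both ranks generically equal the matching numbers. A rank never exceeds the matching number. A nonzero polynomial vanishes only on a null set, so one choice of coefficients attaining each matching number suffices. That choice need not be stable.

Call the triples of $\mathcal G$, together with the triples $(i,i,0)$, *links*. Each link has one copy in $\mathsf M$ for each $a\le k_i$, and all its copies carry the same value. We may treat the value of $(i,i,0)$ as free too. Indeed, a nonzero minor stays nonzero under a small perturbation that makes these values nonzero, and rescaling the rows $(i,\cdot)$ then restores the value $1$.

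*Step 2 (a periodic maximum matching).* The link $(i,j,l)$ has $(k_i+l-p)_+$ copies ending in $S$. Use this number as its weight. Let $\mathcal M$ be a maximum-weight set of links with distinct $i$'s and distinct $j$'s. All copies of these links form a matching. Let $\mathcal M_S$ be the part ending in $S$, whose size is the weight of $\mathcal M$.

Egerváry's theorem (Schrijver, 2003, Theorem 17.1) gives nonnegative integers $u_i,v_j$ such that $u_i+v_j$ is at least the weight of every link $(i,j,l)$, and $\sum u_i+\sum v_j=|\mathcal M_S|$. Consider the nodes
$$\{\text{equations }(i,a):a>k_i-u_i\}\ \cup\ \{\text{variables }(j,l):p<l\le p+v_j\}.$$
They cover every edge into $S$. An uncovered copy would have $a\le k_i-u_i$ and $a+l>p+v_j$, forcing $k_i+l-p>u_i+v_j$. The cover has at most $|\mathcal M_S|$ nodes, so $\nu_k(S)=|\mathcal M_S|$.

Give the links of $\mathcal M$ the value $1$ and all others the value $0$. Then $\operatorname{rank}\mathsf M_S=\nu_k(S)$. This also settles the case $\nu_k(S\cup\{r\})=\nu_k(S)$.

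*Step 3 (adding one column).* Suppose $\nu_k(S\cup\{r\})=\nu_k(S)+1$. If a copy of a link of $\mathcal M$ ends at $r$, the values from Step 2 already give rank $\nu_k(S)+1$.

Otherwise, take an augmenting path for $\mathcal M_S$ in the graph on $S\cup\{r\}$. It starts at an unmatched equation $o$. It must end at $r$, because $\mathcal M_S$ is maximum on $S$. Give the links of $\mathcal M$ the value $1$ and all others the value $-\epsilon$. Keep the matched rows and columns, in matched order, followed by row $o$ and column $r$. This submatrix is
$$\begin{pmatrix}I-\epsilon K&-\epsilon y\\-\epsilon z^\top&-\epsilon b\end{pmatrix},$$
where $K,y,z,b$ have entries in $\{0,1\}$. No other entry equals $1$, since every copy of a link of $\mathcal M$ ending in $S$ lies in $\mathcal M_S$, and none ends at $r$.

For small $\epsilon>0$, the top-left block is invertible and the Schur complement is
$$-\epsilon b-\epsilon^2\sum_{\ell\ge0}\epsilon^\ell z^\top K^\ell y.$$
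All terms have the same sign, and the augmenting path contributes a nonzero one. The rank is therefore $\nu_k(S)+1$.

The theorem follows by taking the union of the finitely many exceptional null sets over $k$, $r$ and $(q_i)$. ∎

*Proof of Corollary 3.* (a) Suppose $0\ne x\in\ker J_q$, and let $a$ be the largest index with $c_a\ne0$ in Lemma A.3. If $A_p$ is invertible, the right side of (K1) contains $Y_{t-a-p}$ with coefficient $-c_a^\top A_p\ne0$. This is impossible. Under the other hypothesis, $c_a^\top g(C_{t-a})$ is the only term of (K2) that depends on $W_{t-a-q}$, which is also impossible.

(b) The claim is trivial for $q=1$. For $q\ge2$, take $k=1$ and $c_1=e_i$. The right side of (K1) then involves only lags up to $p$, and (K2) holds. This gives $x\in\ker J_2$ with $x_{(i,1)}=1$, so $\kappa_{(i,1)}=1$.

For the last claim, a point of $\mathcal R$ estimates $\Theta$ to order $\tau_1$ with uniform probability at least $1-\alpha-o(1)$. For the converse, take the interior point $\Theta=0$, $g=0$, $\Sigma=I$, $\pi\equiv1$, to which (b) applies. An estimator with error at most a sufficiently small multiple of $\tau_1$, with uniform probability $1-\alpha$, would give an interval contradicting Theorem 1(b). ∎
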